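# How Long May the Consensus Be Frozen? A Sharp Step-Size Threshold Between δ-CBO and Evolution Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The δ-CBO, Consensus Freezing and Consensus Hopping schemes differ only in the time $\Delta t$ for which the consensus point is held fixed. In the mean-field limit they share their invariant measure, so freezing costs no accuracy. We ask what it costs for $N$ particles in high dimension $d$. We consider smooth objectives whose Gaussian smoothing is strongly convex, such as rotated Rastrigin functions, at any fixed temperature, including zero. For polynomially bounded $N$, we prove that the swarm localizes at the minimizer of the smoothed objective **if and only if**
$$N\gg\sqrt d\qquad\text{and}\qquad \lambda\Delta t\ll\sqrt{\log(N/\sqrt d)/d},$$
where $\lambda$ is the drift parameter. Thus δ-CBO needs far fewer particles than there are dimensions, while no polynomial number suffices for Consensus Hopping. The reason is a feedback that long freezing destroys: following the best particle worsens its rank, so that the weights average out over time.

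**Keywords:** global optimization, consensus-based optimization, MPPI, evolution strategies, weight collapse

**AMS subject classifications:** 65K10, 90C26, 60H10, 60K35, 65C35

## 1. Introduction

Global optimization is exponentially hard in the dimension in the worst case. For structured nonconvex problems it need not be, and one would like to know which algorithms profit from the structure. We study this question for Consensus-Based Optimization (CBO) [15, 11].

Fornasier, Huang, Klemenc and Malaspina [10] connect CBO to evolution strategies through the particle systems
$$dX^j_t=-\lambda(X^j_t-\xi_{\underline t})\,dt+\delta\,dB^j_t,\qquad \xi_t=\sum_{j=1}^Nw^j_tX^j_t,\qquad w^j_t=\frac{e^{-\alpha f(X^j_t)}}{\sum_ie^{-\alpha f(X^i_t)}} .$$
The choice $\underline t=t$ gives **δ-CBO**, and $\underline t=\Delta t\lfloor t/\Delta t\rfloor$ gives **Consensus Freezing**. Put
$$\sigma^2=\frac{\delta^2}{2\lambda},\qquad h=\lambda\Delta t,\qquad \omega=e^{-h},\qquad \varepsilon=1-\omega .$$
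One iteration of Consensus Freezing is exactly
$$X^j_{k+1}=\omega X^j_k+\varepsilon\xi_k+\sigma\sqrt{1-\omega^2}\,Z^j_{k+1},\qquad Z^j_{k+1}\sim\mathcal N(0,I_d).$$
The case $h=\infty$ is **Consensus Hopping**, also known as MPPI, and we write $h=0$ for δ-CBO. We also allow $\alpha=\infty$, where the best particle takes all the weight, with ties broken by index. For $h=\alpha=\infty$ one obtains the $(1,N)$-Evolution Strategy.

In [10] the mean-field versions of all three schemes are shown to converge, for large $\alpha$, to the same Gaussian centered near the global minimizer $x^*$. The experiments there, with $d=5$, $N=5000$ and $\alpha=10^{15}$, favor large $\Delta t$. This suggests the question of the present paper: *how long may the consensus be frozen when the dimension is large?*

### 1.1. Main challenges

The available finite-particle theory does not answer this. The mean-field estimates of [12] have constants depending on $\alpha$ and $d$. The long-time bound of [5] contains a term $N^{-2/d}$. The explicit sample size for MPPI in [8, Corollary 7] is exponential in $d$. The favorable scalings in [6, 9] rest on anisotropic noise and separability.

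The obstacle is real. The values $f(X^j)$ are spread over a range of order $\sqrt d$, so at fixed $\alpha$ one particle tends to carry nearly all the weight, as in particle filters [2]. No law of large numbers is then available for $\xi_t$. Moreover, for small $h$ the center of the swarm is correlated with the positions of the particles around it, and this correlation decides which particle leads.

### 1.2. Solution

Let $F=f*\mathcal N(0,\sigma^2I_d)$, and let $x_\sigma$ be its minimizer. The particles start i.i.d. from $\mathcal N(x_0,\sigma^2I_d)$, and $\bar X_t$ denotes their mean.

We measure time in units of $1/\lambda$ if $h\le1$ and in iterations if $h>1$. With $\bar h=\min\{h,1\}$, the set of observation times is $\mathbb T=\bar h\mathbb N_0$ for $h>0$ and $\mathbb T=[0,\infty)$ for $h=0$.

**Theorem 1.1.** *Fix $L,\mu,\sigma,\alpha_0>0$ and $R\ge1$. For each $d$ let $f\in C^2(\mathbb R^d)$ satisfy $\|\nabla^2f\|\le L$ and $\nabla^2F\succeq\mu I_d$, and let $|x_0-x_\sigma|\le R\sigma\sqrt d$. Let $\alpha\in[\alpha_0,\infty]$, $h\in[0,\infty]$, $N$ and $T\in\mathbb T$ depend on $d$, with $T\ge\sqrt d$ and $N,T\le\exp(d^{1/100})$. Then $|\bar X_T-x_\sigma|/\sqrt d\to0$ in probability as $d\to\infty$ if and only if*
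$$\frac N{\sqrt d}\to\infty\qquad\text{and}\qquad \frac{h^2d}{\log(N/\sqrt d)}\to0.\tag{1.1}$$

The swarm has radius about $\sigma\sqrt d$, so the criterion says that the error is small compared with the swarm itself. We also obtain three quantitative statements.

1. The relaxation time is of order $\sqrt{d/\log(N/\sqrt d)}$, from above and from below (Theorems 2.5 and 3.2). The mean-field relaxation rate, in contrast, does not depend on $d$.
2. The condition $N\gg\sqrt d$ is necessary for every measurable objective and every temperature (Theorem 3.2).
3. At zero temperature, $h=d^{-1/2}$ reaches any fixed relative accuracy with $O(d^{3/2})$ evaluations of $f$. Maintaining it with a fixed $h>0$ takes $e^{cd}$ evaluations (Theorem 4.1).

The following heuristic explains the result. Take $f(x)=|x|^2/2$ and $\sigma=1$, and write $X^j=m+Y^j$ with Gaussian offsets $Y^j$. Suppose the center moves by $uY^1$ towards the leader. Up to a common shift, $f(X^j)$ changes by $uY^1\cdot Y^j$. This is about $ud$ for the leader and only $O(u\sqrt d)$ for the others. The leader is therefore replaced after a time of roughly $d^{-1/2}$, and the center averages about $\sqrt d$ directions per unit time. A frozen consensus point keeps following a particle that should already have been replaced.

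### 1.3. Methodological note

We work directly with the particles and use neither a mean-field limit nor the Laplace principle. Accordingly, the target is $x_\sigma$. It equals $x^*$ for Rastrigin functions, but not in general (Remark 2.6). The function $F$ also differs from the smoothed objective $-\alpha^{-1}\log(e^{-\alpha f}*\mathcal N(0,\sigma^2I_d))$ that governs the limit $N\to\infty$ [20, 8].

The results are asymptotic in $d$, the constants are not optimized, and nothing is claimed beyond time $\exp(d^{1/100})$. There is no conflict with the experiments of [10], where $\log(N/\sqrt d)$ exceeds $d$.

The closest earlier ideas come from evolution strategies. Progress-rate approximations predict a residual error for the $(1,N)$-strategy with fixed mutation strength, and a benefit from inheriting only a fraction of each mutation [3, 4]. Approximate models also predict populations of order $\sqrt d$, up to logarithms, on the Rastrigin function [14, 18]. Those strategies average many independently sampled offspring by design. Here the averaging has to be produced by the dynamics.

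### 1.4. Technical innovations and relevant advances

The main new tool is Lemma 2.3. It computes the feedback of the center on the objective values for arbitrary random weights, with an error controlled by a time-averaged energy of the weights. Its proof combines Maurey's sampling method [16] with Gaussian concentration. The feedback resembles the Atlas model [1], in which the lowest particle is pushed upwards, although we use no result on that model. The tail estimates in the Appendix follow the idea of second-order Poincaré inequalities [7].

## 2. Convergence of the δ-CBO Scheme in High Dimension

In this section we treat δ-CBO together with all sufficiently short freezing times.

**Assumption 2.1.**

- **A1.** $f\in C^2(\mathbb R^d)$, $\|\nabla^2f\|\le L$, and $\nabla^2F\succeq\mu I_d$ with $\mu>0$.
- **A2.** $|x_0-x_\sigma|\le R\sigma\sqrt d$ with $R\ge1$, and $\alpha L\sigma^2\in[d^{-1/10},\infty]$.

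Throughout Sections 2 and 3 we assume $N\le\exp(d^{1/100})$, and we fix $T\in\mathbb T$ with $d^{1/50}\le T\le\exp(d^{1/100})$. We put
$$\Lambda=\sqrt{2\log(2+N/\sqrt d)}\in[1,2d^{1/200}],\qquad \Theta=\frac{1+\varepsilon\sqrt d}{\Lambda}.$$
Constants $c,C>0$ depend only on $\kappa=\mu/L$ and $R$, and $d$ is large in terms of these. Where Assumption 2.1 is not imposed, we set $\kappa=R=1$. An event is *negligible* if its probability is at most $\exp(-cd^{1/50})$. A union of $\exp(Cd^{1/100})$ such events is again negligible.

In all proofs we rescale space and $f$ so that $\sigma=L=1$, and we place the target point at the origin. We write $Z$ for a standard Gaussian vector and $P_u\varphi(x)=\mathbb E\varphi(x+\sqrt uZ)$.

**The center.** For $h=0$ the drift is measurable with linear growth, so a unique strong solution exists by [19] and localization. As in [10], subtracting independent Ornstein–Uhlenbeck processes from the particles leaves a common center:
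$$X^j_t=m_t+\sigma Y^j_t,\qquad t\in\mathbb T.$$
We extend the stationary processes $Y^j$ to $t\in\mathbb R$ and denote their filtration by $\mathcal F_t$. For $a=(t,j)$ write $Y_a=Y^j_t$. Then $\operatorname{Cov}(Y_a,Y_{a'})=K(a,a')I_d$, where
$$K(a,a')=\mathbf 1_{j=j'}e^{-\varrho|t-t'|},\qquad\varrho=\max\{1,h\}.$$
For $h=\infty$ we read $e^{-\varrho u}$ as $\mathbf 1_{u=0}$.

Let $\ell$ be Lebesgue measure on $\mathbb T$ if $h=0$, and $\ell=\varepsilon\sum_{t\in\mathbb T}\delta_t$ otherwise. In all cases, for $\sigma=1$,
$$m_t=x_0+\int_{t'<t}Y_{a'}\,\nu(da'),\qquad \nu(dt\times\{j\})=w^j_t\,\ell(dt).$$
This formula defines an adapted process $m_t$ for all $t\in\mathbb R$.

**Blocks and energy.** Choose $\tau\in[d^{1/50},2d^{1/50}]$ with $T/\tau\in\mathbb N$, and put $\beta=\tau/\sqrt d$. Let $I_n=[n\tau,(n+1)\tau)$, and let $\nu_n$ be the restriction of $\nu$ to $I_n\times[N]$. In particular $\nu_{-1}=0$. For $0\le n<T/\tau$ we have $\ell_n:=\ell(I_n)\in[\tau/2,2\tau]$. Define
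$$\mathcal E(\eta)=\iint K\,d\eta\,d\eta,\qquad E_n=\mathcal E(\nu_n),\qquad v_n=\frac{|m_{n\tau}|^2}d,$$
$$\mathcal K_n=\iint_{t'<t}K(a,a')\,(\nu_{n-1}+\nu_n)(da')\,\nu_n(da),\qquad D_n=\iint_{t'=t}K\,d\nu_n\,d\nu_n.$$
Thus $D_n=0$ for $h=0$, and $D_n=\varepsilon^2\sum_{t\in I_n\cap\mathbb T}\sum_j(w^j_t)^2$ otherwise.

Split each block into $\lceil\tau\rceil$ equal half-open *cells* $J$. For $h>1$ a cell contains at most one point of $\mathbb T$. Since $K\ge0$,
$$\sum_{J\subset I_n}\sum_j\nu(J\times\{j\})^2\le eE_n,\qquad D_n\le E_n\le2\mathcal K_n+D_n,\qquad D_n\le\varepsilon\ell_n.\tag{2.1}$$

**Two standard inequalities.** For a standard Gaussian vector $G$ of any dimension and a locally Lipschitz integrable $u$, the Maurey–Pisier inequality [17, Theorem 2.2] gives
$$\|u(G)-\mathbb Eu(G)\|_p\le C\sqrt p\,\|\nabla u(G)\|_p\quad(p\ge2),\qquad \mathbb Ee^{u(G)-\mathbb Eu(G)}\le\mathbb Ee^{\pi^2|\nabla u(G)|^2/8}.\tag{2.2}$$
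For a stationary Ornstein–Uhlenbeck process of rate one and $\phi\in C^2$,
$$\mathbb E\sup_{0\le t\le1}\phi(Y_t)^2\le C\,\mathbb E\big[\phi(Z)^2+|\nabla\phi(Z)|^2\big].\tag{2.3}$$
This is Doob's inequality applied to the forward and backward martingales in the Lyons–Zheng decomposition [13] of $\phi(Y_t)-\phi(Y_0)$.

With $\phi(y)=e^{|y|^2/8}$, (2.3) shows that outside a negligible event $|Y^j_t|\le2\sqrt d$ for all $j$ and all $t\in\mathbb T\cap[0,T]$. We use this without further mention.

When studying $I_n$, we condition at time $t_*=(n-1)\tau$. With new independent standard Gaussians $Z^j$, the processes
$$\hat Y^j_t=Y^j_t+e^{-\varrho(t-t_*)}(Z^j-Y^j_{t_*}),\qquad t\ge t_*,\tag{2.4}$$
have the law of $Y$ and are independent of $\mathcal F_{t_*}$. Outside a negligible event, $|\hat Y^j_t-Y^j_t|\le4\sqrt d\,e^{-\tau}$ on $I_n$.

Call $\zeta\in C^2(\mathbb R^d)$ *admissible* if $\mathbb E\zeta(Z)=0$, $\operatorname{Var}\zeta(Z)=1$ and $\|\nabla^2\zeta\|\le2/(\kappa\sqrt d)$. The first lemma says that about $\sqrt d$ particles reach the level $\Lambda$, and that the weights must spend energy to do better. Its proof is in the Appendix.

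**Lemma 2.2.** *Let $\zeta$ be an $\mathcal F_{t_*}$-measurable admissible function. Outside a negligible event,*

1. *$\int\zeta(Y_a)\,\nu_n(da)\le(\Lambda+1)\ell_n+C(\tau\sqrt d\,E_n)^{1/2}$;*
2. *if $\Lambda\ge4$, then at each $t\in I_n\cap\mathbb T$ at least $\sqrt d/6$ indices satisfy $\zeta(Y^j_t)\le10-\Lambda$.*

We now compute the feedback. The symbol $\prec$ stands for either $<$ or $\le$.

**Lemma 2.3.** *Let $\varphi\in C^2$ satisfy $\|\nabla^2\varphi\|\le1$, and suppose that $\Phi=P_1\varphi$ satisfies $\Delta\Phi\ge\vartheta d$ with $\vartheta\in[0,1]$. Put $g(x,y)=\varphi(x+y)-\Phi(x)$, and let $b$ be $\mathcal F_{t_*}$-measurable. Let $\eta$ and $\tilde\eta$ be random nonnegative measures on $(I_{n-1}\cup I_n)\times[N]$ and $I_n\times[N]$, respectively, whose time marginals are deterministic and bounded by $\ell$. Define*
$$S_t=\int_{t'\prec t}Y_{a'}\,\eta(da'),\qquad \mathcal K=\iint_{t'\prec t}K(a,a')\,\eta(da')\,\tilde\eta(da),$$
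$$A=\int\big[g(b+S_t,Y_a)-g(b,Y_a)\big]\,\tilde\eta(da).$$
*Then, outside a negligible event,*
$$\vartheta d\,\mathcal K-r\le A\le d\,\mathcal K+r,\qquad r=d^{9/10}\big(\mathcal E(\eta)+\mathcal E(\tilde\eta)\big)+d^{2/5}.$$

*Proof.* Shift time so that $t_*=0$, and let $\mathbb E_0$ be expectation given $\mathcal F_0$. Both measures have mass at most $4\tau$, and we may assume that neither vanishes. Set
$$\mathsf E=\mathcal E(\eta)+\mathcal E(\tilde\eta),\qquad \Xi=\max\{0,\ \vartheta d\mathcal K-A,\ A-d\mathcal K\},\qquad M=\lceil d^{2/3}\rceil,\qquad p=2M\lceil\tau\rceil\le d.$$

**Step 1: deterministic measures with finite support.** We claim that for such measures
$$\|\Xi\|_p\le\Upsilon:=d^{0.87}\mathsf E+1.\tag{2.5}$$
Given $\mathcal F_0$, the $Y_a$ are Gaussian with covariance kernel $\tilde K=K-\mathbf 1_{j=j'}e^{-\varrho(t+t')}$, and $0\le\tilde K\le K$.

Consider an atom $a=(t,j)$ of $\tilde\eta$. Conditionally, $S_t$ has covariance $e_tI_d$ with $e_t\le\mathsf E$, the vector $\hat Y_a$ is standard Gaussian, and their cross-covariance is $k_aI_d$, where
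$$k_a=\int_{t'\prec t}\tilde K(a,a')\,\eta(da')\in[0,\sqrt{\mathsf E}].$$
Therefore $\mathbb E_0g(b,\hat Y_a)=0$ and
$$\mathbb E_0g(b+S_t,\hat Y_a)=\frac12\int_{e_t}^{e_t+2k_a}P_u\Delta\Phi(b+\mathbb E_0S_t)\,du\in[\vartheta dk_a,\ dk_a].\tag{2.6}$$
The integrand of $A$ is $|S_t|$-Lipschitz in the second argument of $g$. Replacing that argument by $\hat Y_a$ thus changes $A$ by at most $d^2e^{-\tau}$ in $L^p$. Also $|\int k_a\,d\tilde\eta-\mathcal K|\le16\tau^2e^{-\tau}$. Hence the distance from $\mathbb E_0A$ to $[\vartheta d\mathcal K,d\mathcal K]$ has $L^p$ norm at most $2d^2e^{-\tau}$.

To bound the fluctuations, represent the $Y_a$ conditionally as an affine image of a standard Gaussian vector $G$. We use the following rule. If the partial gradients of a function with respect to the $Y_a$ have norms at most $\eta(\{a\})H_a$, then its gradient with respect to $G$ has norm at most
$$\Big(\iint K(a,a')H_aH_{a'}\,d\eta\,d\eta\Big)^{1/2}.$$
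The $L^p$ norm of this quantity is at most $\sqrt{\mathsf E}\max_a\|H_a\|_p$. The same holds with $\tilde\eta$ in place of $\eta$.

The gradient of $A$ has two parts. Differentiating the second argument of $g$ gives partial gradients bounded by $\tilde\eta(\{a\})|S_t|$. Unconditionally $S_t$ is centered Gaussian with covariance at most $\mathsf EI_d$, so $\|S_t\|_p\le C\sqrt{d\mathsf E}$. Differentiating $S_t$ gives partial gradients $\eta(\{a'\})V_{t'}$, where
$$V_{t'}=\int_{t'\prec t}\big[\nabla\varphi(b+S_t+Y_a)-\nabla\Phi(b+S_t)\big]\,\tilde\eta(da).$$

Apply the rule to the projections of $V_{t'}$ onto unit vectors. Their partial gradients are bounded by $\tilde\eta(\{a\})+8\tau\eta(\{a\})$, so $V_{t'}$ is $C\tau\sqrt{\mathsf E}$-Lipschitz in $G$. The Poincaré inequality for each coordinate, followed by (2.2) for the norm, yields
$$\|V_{t'}-\mathbb E_0V_{t'}\|_p\le C\tau\sqrt{d\mathsf E}.$$
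Gaussian integration by parts gives $|\nabla\Delta\Phi(x)|=|\mathbb E[\nabla^2\varphi(x+Z)Z]|\le\sqrt d$. Differentiating the identity in (2.6) with respect to $b$, and replacing $Y_a$ by $\hat Y_a$ as before, we obtain
$$\|\mathbb E_0V_{t'}\|_p\le4\tau\sqrt{d\mathsf E}+d^2e^{-\tau}.$$
Applying (2.2) conditionally and then integrating, we conclude that
$$\|A-\mathbb E_0A\|_p\le C\tau\sqrt{pd}\,\mathsf E+d^3e^{-\tau}.$$
Since $\tau\sqrt{pd}\le Cd^{5/6+3/100}=o(d^{0.87})$, this proves (2.5).

**Step 2: random measures.** Given all the variables so far, draw $M$ points from each of the normalized measures $\eta$ and $\tilde\eta$, all independently. Let $\eta',\tilde\eta'$ be the empirical measures, rescaled to the original masses. Primes denote the corresponding quantities, and $\mathbb E'$ is expectation over the samples only.

The conditional law of each sample has density at most $N$ with respect to a *deterministic* law, namely the normalized time marginal times the uniform law on $[N]$. So (2.5) gives
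$$\mathbb E\,\mathbb E'(\Xi'/\Upsilon')^p\le N^{2M}\le e^p.$$
By Markov's inequality, $\mathbb E'(\Xi'/\Upsilon')^p\le e^{2p}$ outside a negligible event. Now $1\le\Upsilon'\le d$ and $\mathbb E'\mathsf E'\le\mathsf E+32\tau^2/M$. Hölder's inequality therefore gives
$$\mathbb E'\Xi'\le e^2d^{1/p}\,\mathbb E'\Upsilon'\le Cd^{0.87}\mathsf E+Cd^{1/4}.$$

The two samples are independent, so $\mathbb E'\mathcal K'=\mathcal K$. Furthermore $\mathbb E'S'_t=S_t$, $\mathbb E'|S'_t-S_t|^2\le C\tau^2d/M$ and $\|\nabla_x^2g\|\le2$. The first-order term in Taylor's formula has mean zero, whence
$$|\mathbb E'A'-A|\le C\tau^3d/M=o(d^{2/5}).$$
Finally, $\Xi$ is convex in $(A,\mathcal K)$ and $1$-Lipschitz in $A$. Thus $\Xi\le\mathbb E'\Xi'+|\mathbb E'A'-A|\le r$. ∎

From now on
$$b=m_{(n-1)\tau},\qquad r_n=d^{9/10}(E_{n-1}+E_n)+d^{2/5}.$$
Note that $\mathcal E(\nu_{n-1}+\nu_n)\le2(E_{n-1}+E_n)$.

**Corollary 2.4.** *For any measurable $f$ and any $\alpha$, outside a negligible event,*
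$$\Big|d(v_{n+1}-v_n)-2\int b\cdot Y_a\,d\nu_n-d(2\mathcal K_n+D_n)\Big|\le Cr_n.\tag{2.7}$$
*For each fixed $t\in[n\tau,(n+1)\tau]$, outside a negligible event,*
$$|m_t-m_{n\tau}|^2\le2dE_n+2d^{2/5}.\tag{2.8}$$

*Proof.* For $\varphi(x)=|x|^2/2$ we have $\vartheta=1$ and $A=\int S_t\cdot Y_a\,d\tilde\eta$. Use the identity
$$|m_{(n+1)\tau}|^2-|m_{n\tau}|^2=\int(m_t+m_{t+})\cdot Y_a\,d\nu_n,$$
and apply Lemma 2.3 with $\eta=\nu_{n-1}+\nu_n$ and $\tilde\eta=\nu_n$, once for each meaning of $\prec$. This gives (2.7). For (2.8), do the same with $\eta=\tilde\eta$ equal to the restriction of $\nu$ to $[n\tau,t)\times[N]$. ∎

**Theorem 2.5.** *Under Assumption 2.1 there is $c_0=c_0(\kappa,R)>0$ such that, if $\Theta\le c_0$, then outside a negligible event*
$$|m_T-x_\sigma|^2\le\sigma^2d\,\big(R^2e^{-c\Lambda T/\sqrt d}+C\Theta\big).$$

*Proof.* Take $c_0\le1/4$, so that $\Lambda\ge4$. We discard the negligible events of all blocks. Let $g(x,y)=f(x+y)-F(x)$ and
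$$z(y)=\tfrac\kappa2\,b\cdot y-g(b,y),\qquad s^2=\operatorname{Var}g(b,Z),\qquad \tilde s^2=\operatorname{Var}z(Z).$$

**Step 1: variances.** Both $g(b,Z)$ and $-z(Z)$ have covariance $\Delta F(b)\ge\kappa d$ with $|Z|^2$, whose variance is $2d$. Hence $s^2,\tilde s^2\ge\kappa^2d/2$, and $g(b,\cdot)/s$ and $z/\tilde s$ are admissible. Two applications of the Poincaré inequality give
$$s^2\le|\nabla F(b)|^2+d\le d(1+v_{n-1}).$$
Strong convexity of $F$ gives
$$\tilde s^2=s^2-\kappa\,b\cdot\nabla F(b)+\tfrac14\kappa^2|b|^2\le s^2-\tfrac34\kappa^2|b|^2.$$
Consequently, whenever $v_{n-1}\le R^2$,
$$\tilde s\le s\le C\sqrt d,\qquad s-\tilde s\ge c\sqrt d\,v_{n-1}.\tag{2.9}$$

**Step 2: selection.** Let $\tilde\nu$ have time marginal $\ell|_{I_n}$. At time $t$, let it be uniform on the $k=\lceil\sqrt d/6\rceil$ indices with the smallest $g(b,Y^j_t)$. By Lemma 2.2(2),
$$\int g(b,Y_a)\,d\tilde\nu\le(10-\Lambda)s\ell_n.$$
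A Gibbs average of $N$ numbers exceeds their minimum by at most $\alpha^{-1}\log N\le\sqrt d$. Since $g(m_t,Y^j_t)=f(X^j_t)-F(m_t)$, it follows that
$$\int g(m_t,Y_a)\,d\nu_n\le\int g(m_t,Y_a)\,d\tilde\nu+\ell_n\sqrt d.$$
Apply Lemma 2.3 to both sides, with $\varphi=f$ and $\eta=\nu_{n-1}+\nu_n$. We use its lower bound on the left and its upper bound on the right. The weights of $\tilde\nu$ are at most $1/k$, so on the right both $\mathcal K$ and $\mathcal E(\tilde\nu)$ are at most $C\tau/k$. We obtain
$$\int g(b,Y_a)\,d\nu_n+\kappa d\,\mathcal K_n\le(10-\Lambda)s\ell_n+C(\tau\sqrt d+r_n).\tag{2.10}$$

**Step 3: contraction.** Insert $2b\cdot y=\frac4\kappa(z(y)+g(b,y))$ into (2.7). By (2.10) and Lemma 2.2(1) for $z/\tilde s$,
$$d(v_{n+1}-v_n)\le\tfrac4\kappa\ell_n\big[11s-\Lambda(s-\tilde s)\big]+Cs(\tau\sqrt d\,E_n)^{1/2}-d(2\mathcal K_n-D_n)+C(\tau\sqrt d+r_n).$$
The feedback term $\mathcal K_n$ now has a negative sign. By (2.1), $2\mathcal K_n-D_n\ge E_n-4\tau\varepsilon$.

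Suppose $v_{n-1}\le R^2$. With $\gamma=c\beta\Lambda=o(1)$, (2.9) and Young's inequality give
$$v_{n+1}-v_n\le-2\gamma v_{n-1}+C\gamma\Theta-\tfrac12E_n+\tfrac1{16}E_{n-1}.$$
By (2.8), $v_n\le2v_{n-1}+4E_{n-1}+4d^{-3/5}$. Hence $U_n=v_n+\frac14E_{n-1}$ satisfies
$$U_{n+1}\le(1-\gamma)U_n+C\gamma\Theta-\tfrac14E_n.\tag{2.11}$$
We have $U_0=v_0=v_{-1}\le R^2$. If $Cc_0\le1$, induction shows that $U_n\le R^2$ and that (2.11) holds in every block. Thus $v_n\le R^2e^{-\gamma n}+C\Theta$, and we take $n=T/\tau$. ∎

**Remark 2.6.** For the Rastrigin function $f(x)=\sum_i\big(x_i^2+10-10\cos2\pi x_i\big)$, the Hessian of $F$ is diagonal with entries $2+40\pi^2e^{-2\pi^2\sigma^2}\cos2\pi x_i$. So A1 holds with $\mu=1$ for $\sigma\ge0.6$, and $x_\sigma=x^*$ by symmetry. The same is true after any rotation and translation.

On the other hand, $f(x)=\sum_i(x_i^2+x_i-\sin x_i)$ is strongly convex with $x^*=0$. Every coordinate of $x_\sigma$ equals the root of $2u+1=e^{-\sigma^2/2}\cos u$, which is nonzero. Under (1.1) the swarm therefore settles at distance of order $\sqrt d$ from $x^*$, even for $\alpha=\infty$.

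**Remark 2.7.** For δ-CBO and $T\ge\sqrt d$, summing (2.11) gives $\sum_nE_n\le CT/\sqrt d$. By (2.1), the average over cells of $\sum_j(\int_Jw^j_t\,dt)^2$ is $O(d^{-1/2})$. The time-averaged weights thus have effective sample size at least $c\sqrt d$. This holds even for $\alpha=\infty$, where the instantaneous effective sample size is one.

## 3. The Consensus Freezing Scheme

We now show that the conditions on $N$ and $h$ cannot be weakened. By (2.7), energy pushes the center away from any given point, so we need lower bounds on the energy.

### 3.1. Collapse of the weights

The Cauchy–Schwarz inequality and (2.1) give
$$E_n\ge c\tau/N\quad\text{always},\qquad E_n\ge D_n=\varepsilon\ell_n\quad\text{if }\alpha=\infty.\tag{3.1}$$
The second bound has a counterpart at positive temperature.

**Lemma 3.1.** *Let Assumption 2.1 hold, with $x_\sigma=0$ and $\varepsilon\ge\frac12d^{-3/5}$. Outside a negligible event, $v_{n-1}\le121$ implies $E_{n-1}+E_n\ge c\min\{1,\tau\varepsilon\}$.*

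*Proof.* For $t\in I_n\cap\mathbb T$ write $Y^j_t=\omega Y^j_{t-\bar h}+\varsigma Z^j_t$, where $\varsigma^2=1-\omega^2\ge\varepsilon$. Let $\mathbb P_-$ be probability given $\mathcal F_{t-\bar h}$, which determines $m_t$. Let $\mathcal G_t$ be the event that, for all $j$, the vector $y=Y^j_t$ satisfies
$$|y|\le2\sqrt d,\qquad y\cdot Z^j_t\ge\varsigma d-\tfrac12\tau\sqrt d,\qquad y\cdot\nabla f(m_t+y)\ge\tfrac12\kappa d.\tag{3.2}$$

Consider the part of $\mathcal G_t$ where $j$ is the best particle. There replace $y=Y^j_t$ by $(1-\theta)y$, with $\theta=\varsigma/(\tau\sqrt d)$. This lowers $f(X^j_t)$ by at least
$$\tfrac12\theta\kappa d-2\theta^2d\ge cd^{0.18}>\alpha^{-1}\log N.$$
Afterwards $j$ is the unique best particle and $w^j_t\ge1/2$. In particular, the images for different $j$ are disjoint.

The logarithm of the ratio of the conditional densities, including the Jacobian, is
$$d\log(1-\theta)+\frac\theta\varsigma\,y\cdot Z^j_t-\frac{\theta^2|y|^2}{2\varsigma^2}\ge-\frac12-\frac3{\tau^2}\ge-\log2.$$
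Hence $\mathbb P_-(\max_jw^j_t\ge\frac12)\ge\frac12\mathbb P_-(\mathcal G_t)$. It follows that the event $\{\max_jw^j_t\ge\frac12\}\cup\mathcal G_t^c$ has conditional probability at least $1/3$. The block contains at least $\tau/(2\bar h)$ iterations. By Azuma's inequality, outside a negligible event this event occurs in at least one sixth of them.

Now suppose $v_{n-1}\le121$. We may also suppose $E_{n-1}+E_n\le c_2$ for a small constant $c_2$, since otherwise the claim holds. We check that, outside a negligible event, every $\mathcal G_t$ then occurs. There are only polynomially many times $t$ to consider.

The first two conditions in (3.2) follow from Gaussian tail bounds. For the third, let $u(y)=y\cdot\nabla f(b+y)$. Then $\mathbb Eu(Z)=\Delta F(b)\ge\kappa d$ and $|\nabla u(y)|\le12\sqrt d+2|y|$. By (2.2) with $p=\tau$ and (2.4), we get $u(Y^j_t)\ge\frac34\kappa d$ outside a negligible event. For $c_2$ small, (2.8) gives $|m_t-b|\le\kappa\sqrt d/8$, and the third condition follows.

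So $\max_jw^j_t\ge1/2$ in at least $\tau/(12\bar h)$ iterations, and $E_n\ge D_n\ge c\tau\varepsilon$. ∎

### 3.2. Lower bounds

**Theorem 3.2.** *Let $f$ be measurable, $\alpha\in[0,\infty]$ and $x\in\mathbb R^d$. Put $\chi=1/N+\varepsilon$ if $\alpha=\infty$, or if Assumption 2.1 holds and $x=x_\sigma$. In all other cases put $\chi=1/N$. Outside a negligible event:*

1. *if $|x_0-x|\ge\sigma\sqrt d$ and $T\le c\sqrt d/\Lambda$, then $|m_T-x|\ge\frac12\sigma\sqrt d$;*
2. *if $\chi\ge d^{-3/5}$ and $T\ge\sqrt d$, then $|m_T-x|\ge\sigma\sqrt d\,\min\{5,\ c\chi\sqrt d/\Lambda\}$.*

*Proof.* Combine (2.7) and (2.1) with Lemma 2.2(1), applied to $\zeta(y)=-b\cdot y/|b|$ when $b\ne0$. After Young's inequality,
$$v_{n+1}-v_n\ge\tfrac34E_n-\tfrac1{16}E_{n-1}-C\beta\big(\Lambda\sqrt{v_{n-1}}+v_{n-1}\big)-Cd^{-3/5}.$$
Let $W_n=v_n-\frac14E_{n-1}$. By (2.8),
$$v_{n-1}\le2W_n+5E_{n-1}+4d^{-3/5}.\tag{3.3}$$
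We insert this and use $\beta\Lambda\le Cd^{-0.475}$ to absorb the new terms in $E_{n-1}$. Whenever $W_n\ge0$, we get
$$W_{n+1}\ge W_n+\tfrac18(E_{n-1}+E_n)-C\beta\big(\Lambda\sqrt{W_n}+W_n\big)-Cd^{-3/5}.\tag{3.4}$$

For (1), we have $W_0\ge1$, and (3.4) gives $W_{n+1}\ge(1-C\beta\Lambda)W_n$ as long as $W_n\ge1/4$. Hence $W_n\ge1/4$ for $n\beta\Lambda\le c$.

For (2), let $\rho=\min\{5,c_1\chi\sqrt d/\Lambda\}$ with $c_1$ small. For large $d$ we have $\rho\ge d^{-1/8}$. If $W_n>2\rho^2$, then (3.4) gives $W_{n+1}\ge W_n/2\ge\rho^2$.

If $0\le W_n\le2\rho^2$, we claim that
$$E_{n-1}+E_n\ge c\min\{1,\tau\chi\}.$$
This follows from (3.1) if $\alpha=\infty$ or $\chi\le2/N$. Otherwise Assumption 2.1 holds and $\varepsilon\ge\chi/2$. Then either $E_{n-1}\ge1$, or (3.3) gives $v_{n-1}\le121$ and Lemma 3.1 applies. This proves the claim.

In this range the negative terms in (3.4) total at most $C\min\{5\beta\Lambda,c_1\tau\chi\}+Cd^{-3/5}$. For $c_1$ small, we conclude that $W_{n+1}\ge W_n+c\min\{1,\tau\chi\}$, with $c$ independent of $c_1$.

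Since $W_0\ge0$, induction yields $W_n\ge\min\{\rho^2,cn,cn\tau\chi\}$. For $n\tau=T\ge\sqrt d$ and $c_1$ small, the minimum is $\rho^2$. As $v_n\ge W_n$, the proof is complete. ∎

### 3.3. The sharp threshold

*Proof of Theorem 1.1.* Assumption 2.1 holds for large $d$, and (1.1) is equivalent to $\Theta\to0$. Since $\bar X_T-m_T\sim\mathcal N(0,\sigma^2N^{-1}I_d)$, we have $|\bar X_T-m_T|\le2\sigma\sqrt{d/N}$ with probability tending to one. If $\Theta\to0$, then $\Lambda\to\infty$ and $N\to\infty$, so Theorem 2.5 gives the convergence.

Conversely, suppose $\Theta$ is bounded away from zero along a subsequence. Along a further subsequence, either $\varepsilon\sqrt d/\Lambda$ is bounded away from zero or $N/\sqrt d$ is bounded. In both cases $\chi\sqrt d/\Lambda$ is bounded away from zero. Theorem 3.2(2) then bounds $|m_T-x_\sigma|/\sqrt d$ from below.

If $N\to\infty$, the same follows for $\bar X_T$. If $N$ stays bounded along a subsequence, the lower bound for $|m_T-x_\sigma|$ is $5\sigma\sqrt d$, so $|\bar X_T-x_\sigma|\ge3\sigma\sqrt d$. ∎

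## 4. The Consensus Hopping Scheme

At zero temperature, the failure of Consensus Hopping, and of every fixed freezing time, persists up to exponentially large populations. In this section there is no restriction on $N$, all constants are absolute, and subscripts count iterations.

**Theorem 4.1.** *Let $f$ be measurable, $\alpha=\infty$, $h\in(0,\infty]$, $x\in\mathbb R^d$ and $n\ge d\ge2$. If $\varepsilon^2d\ge C_0\log(Nn)$ for a sufficiently large absolute constant $C_0$, then with probability at least $1-2/n$,*
$$|m_n-x|\ge\frac{c\,\sigma\varepsilon d}{\sqrt{\log(Nn)}}.$$

*Proof.* Put $q=\log(Nn)$ and $r=c_1\varepsilon d/\sqrt q$. We choose $c_1$ small and then $C_0$ so large that $r\ge4\sqrt d$. With probability at least $1-1/n$, for all $i,j$ and $k<n$,
$$d/2\le|Y^j_k|^2\le4d,\qquad Y^i_k\cdot Y^j_k\ge-C\sqrt{dq}.\tag{4.1}$$
Let $j_k$ be the best index, so that $m_{k+1}=m_k+\varepsilon Y^{j_k}_k$. Then
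$$m_{k+1}\cdot Y^j_{k+1}=\omega\,m_k\cdot Y^j_k+\omega\varepsilon\,Y^{j_k}_k\cdot Y^j_k+\sqrt{1-\omega^2}\,m_{k+1}\cdot Z^j_{k+1}.$$
Set $Z^j_0=Y^j_0$. Iterating, we find on (4.1) that
$$m_k\cdot Y^j_k\ge-C\sqrt{dq}+G^j_k,\qquad G^j_k=\sum_{i=0}^k\sqrt{p_i}\;m_i\cdot Z^j_i,$$
where $p_0=\omega^{2k}$ and $p_i=(1-\omega^2)\omega^{2(k-i)}$ for $i\ge1$.

For fixed $k$, the sum $G^j_k$ has conditionally Gaussian martingale increments, with total conditional variance $Q_k=\sum_ip_i|m_i|^2$. The exponential martingale inequality gives
$$\mathbb P\big(G^j_k\le-2r\sqrt{3q},\ Q_k\le3r^2\big)\le e^{-2q}.$$
We discard these events for all $j$ and $k<n$, at a cost of at most $1/n$.

Under the probability weights $p_i$, the lag $k-i$ is a truncated geometric variable with second moment at most $2/\varepsilon^2$. Also $|m_i-m_k|\le2\varepsilon\sqrt d\,(k-i)$. Hence $Q_k\le2|m_k|^2+16d$.

If $|m_k|\le r$, it follows that $Q_k\le3r^2$ and $m_k\cdot Y^{j_k}_k\ge-Cr\sqrt q\ge-\varepsilon d/8$. Therefore
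$$|m_{k+1}|^2\ge|m_k|^2+\varepsilon^2d/4.$$
If $|m_k|>r$, then $|m_{k+1}|\ge r-2\sqrt d\ge r/2$. By induction, $|m_n|^2\ge\frac14\min\{n\varepsilon^2d,r^2\}=r^2/4$. ∎

**Remark 4.2.** Fix a relative accuracy, and let $\alpha=\infty$. Under Assumption 2.1, Theorem 2.5 reaches this accuracy with $h=d^{-1/2}$, $O(\sqrt d)$ particles and $O(d)$ iterations, with constants depending on the accuracy. For fixed $h>0$, Theorem 4.1 shows that having this accuracy with high probability after $n\ge d$ iterations requires $Nn\ge e^{c(h)d}$ evaluations. This holds even if the swarm starts centered at the minimizer.

## 5. Conclusion and outlook

The three schemes share their mean-field equilibrium, yet at a fixed temperature in high dimension they fall on different sides of the threshold (1.1). Exact integration removes the numerical instability of large steps, but a step-size restriction remains, because the averaging over successive leaders needs frequent updates of the consensus point.

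Three questions are left open. The first is the optimal dependence of the error on $\Theta$ in Theorem 2.5. The second is the behavior of the invariant law of the particle system, which lies beyond our time window. The third concerns objectives with $\Delta F<0$ in some region. There the sign in (2.6) is reversed, which suggests that a leader reinforces its own lead.

## 6. Appendix

*Proof of Lemma 2.2.* We condition on $\mathcal F_{t_*}$, so that $\zeta$ is fixed, and first work with $\hat Y$. Since $|\mathbb E\nabla\zeta(Z)|=|\mathbb E[Z\zeta(Z)]|\le1$, we have
$$|\nabla\zeta(y)|\le C(1+|y|/\sqrt d).\tag{6.1}$$
In particular, outside a negligible event, $|\zeta(Y^j_t)-\zeta(\hat Y^j_t)|\le1$ for all $j$ and $t\in I_n\cap\mathbb T$.

**Step 1: the moment generating function.** Let $\psi(\theta)=\mathbb Ee^{\theta\zeta(Z)}\ge1$. By (2.2) and (6.1), $\psi(\theta)\le e^{C\theta^2}$ for $|\theta|\le2\tau$. Take $p=\tau^2$. For $H\ge0$ and $|\theta|\le\tau$, Hölder's inequality gives
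$$\mathbb E[He^{\theta\zeta(Z)}]\le\|H\|_p\,\psi(\theta)^{1-2/p}\psi(2\theta)^{1/p}\le C\|H\|_p\,\psi(\theta).\tag{6.2}$$
With an independent copy $Z'$ of $Z$, put
$$\Gamma=\int_0^1\nabla\zeta(Z)\cdot\nabla\zeta\big(uZ+\sqrt{1-u^2}Z'\big)\,du.$$
The Gaussian covariance identity gives $\mathbb E\Gamma=1$ and $\psi'(\theta)=\theta\,\mathbb E[\Gamma e^{\theta\zeta(Z)}]$. By the Hessian bound, (6.1) and (2.2), we have $\|\Gamma-1\|_p\le C\tau/\sqrt d$. Thus (6.2) yields $|(\log\psi)'(\theta)-\theta|\le C\tau^2/\sqrt d$, and hence
$$|\log\psi(\theta)-\theta^2/2|\le1\qquad(|\theta|\le\tau).\tag{6.3}$$

**Step 2: the upper bound.** By (2.3) and (6.1)–(6.3), for every cell $J$ meeting $\mathbb T$,
$$\mathbb E\sup_{t\in J\cap\mathbb T}e^{\theta\zeta(\hat Y^j_t)}\le C\theta^2e^{\theta^2/2}\qquad(1\le\theta\le\tau).$$
Let $Q_{J,j}=\sup_{t\in J\cap\mathbb T}(\zeta(\hat Y^j_t)-\Lambda)_+^2$. Since $u_+\le\Lambda^{-1}e^{\Lambda u/2}$, the choice $\theta=\Lambda$ gives
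$$\sum_j\mathbb EQ_{J,j}\le CNe^{-\Lambda^2/2}\le C\sqrt d.$$
The choice $\theta=\tau$ shows that, outside a negligible event, all $Q_{J,j}\le\tau^2$. Chernoff's bound for the independent variables $\min\{Q_{J,j},\tau^2\}$, $j\in[N]$, then gives $\sum_jQ_{J,j}\le C\sqrt d$ outside a negligible event. Finally,
$$\int\zeta(Y_a)\,d\nu_n\le(\Lambda+1)\ell_n+\sum_{J,j}\nu(J\times\{j\})\,Q_{J,j}^{1/2}.$$
The Cauchy–Schwarz inequality and (2.1) prove (1).

**Step 3: the lower tail.** Let $\theta=\Lambda-4$, and tilt the law of $X=-\zeta(Z)$ by $e^{\theta X}$. By (6.3), the tilted expectations of $e^{\pm(X-\theta)}$ are at most $e^{5/2}$. So $|X-\theta|\le4$ with tilted probability at least $1-2e^{-3/2}>1/2$. Undoing the tilt,
$$\mathbb P(\zeta(Z)\le8-\Lambda)\ge\tfrac1{2e}\,e^{-\theta^2/2-4\theta}\ge e^{-\Lambda^2/2}.$$
At a fixed time, the number of indices with $\zeta(\hat Y^j_t)\le8-\Lambda$ is therefore binomial with mean at least $N/(2+N/\sqrt d)\ge\sqrt d/3$. It is at least $\sqrt d/6$ outside a negligible event.

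For $h>1$, take a union bound over $I_n\cap\mathbb T$. For $h\le1$, take a union bound over a grid of mesh $d^{-2}$. Outside a negligible event, each $\hat Y^j$ oscillates by at most $d^{-1/4}$ between grid points, which changes $\zeta$ by at most $1$. Passing from $\hat Y$ to $Y$ proves (2). ∎

## 7. AI Methodology

The question, the proofs and the text were produced by an AI system (Claude). The proofs have not been refereed or formally verified, and no numerical experiments were run.
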